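# Least absolute deviation model selection with many predictors: a five-sixths power law for outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how strongly outlying responses can affect the least absolute deviation (LAD) estimator when the number of predictors is proportional to the sample size $n$. The predictors are Gaussian, and the errors have a positive continuous density of bounded variation. An adversary who sees the data alters a small fraction $\nu$ of the responses. We show that, above the level of sampling error, the largest error that can be produced in a given coefficient is of order $\nu^{5/6}$ up to logarithms. For alterations bounded by a large constant, the exact order is $\nu^{5/6}\sqrt{\log(1/\nu)}$. For Huber's estimator the error is at most of order $\nu$ up to logarithms. We apply these results to kick-off selection, assuming a scale estimate bounded away from zero and infinity and sufficiently large nonzero coefficients. With a penalty equal to a large multiple of $\log n$, the LAD rule loses consistency at about $n^{2/5}$ outliers, whereas its Huber version tolerates about $n^{1/2}$.

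**Keywords:** linear regression, model selection, least absolute deviation, maximal bias, kick-off method, high dimension

## 1. Introduction

A robust selection procedure should find the relevant predictors even when some responses are wrong. Consider the linear model

$$y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is an $n\times k$ matrix whose first column consists of ones, and the errors are independent with density $f$. We observe $y+h$, where $h$ has at most $m$ nonzero entries and may depend on all the data. Put $\nu=m/n$ and $\ell=\log(n/m)$.

The LAD estimator is a standard choice in this situation. In the location model it is the median, which has the smallest maximal bias (Huber, 1964). For fixed $k$ its influence function is bounded in the response. This suggests a bias roughly linear in $\nu$, so that about $\sqrt n$ outliers should be needed to move a coefficient by one standard error.

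Shende and Kashid (2019) proposed a LAD-based criterion $CR_p$ and a corresponding version of the kick-off method of Rao and Wu (1989). This method keeps a predictor if deleting it from the full model raises the sum of absolute residuals by more than a penalty. Their theory concerns fixed $k$ and uncontaminated data. Their simulations of the method, however, use $k/n$ between $1/5$ and $1/2$, with outliers. This raises the question of how many outliers the method withstands at such dimensions.

The available theory does not answer it. Maximal bias and breakdown have been studied for fixed dimension (Martin *et al.*, 1989; He *et al.*, 1990). Broderick *et al.* (2020) and Ke and Avella Medina (2026) study how many observations must be dropped or changed to alter a conclusion. Error bounds under response contamination in high dimension concern the whole coefficient vector (Dalalyan and Thompson, 2019; Diakonikolas *et al.*, 2026), and that error does not vanish when $k$ is proportional to $n$. In this proportional regime, M-estimators have been analysed for independent errors (El Karoui *et al.*, 2013; Donoho and Montanari, 2016; Lei *et al.*, 2018; Bellec and Koriyama, 2023). Bai *et al.* (2023) treat the least squares kick-off method.

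The closest work is Pintelas (2026). For Gaussian data he shows that unpenalized LAD is a critical learner: as $n\to\infty$, the variance inflation of $K$-fold cross-validation has a limit that grows like $K^{1/3}$. He conjectures a corresponding $n^{1/3}$ law for leave-one-out. A cubic law for near-optimal solutions also appears in random combinatorial optimization (Aldous and Percus, 2003). These works do not consider adversarial contamination.

We show that the linear rule fails for LAD. Assume Gaussian predictors, $k/n$ bounded away from 0 and 1, a positive continuous $f$ of bounded variation, and small $\nu$. Apart from a sampling error of order $\sqrt{\log n/n}$, the worst-case error of one standardized coefficient has the following order.

| Estimator | Alterations | Lower bound | Upper bound |
|---|---|---|---|
| LAD | bounded by a large constant | $\nu^{5/6}\ell^{1/2}$ | $\nu^{5/6}\ell^{1/2}$ |
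| LAD | arbitrary | $\nu^{5/6}\ell^{1/2}$ | $\nu^{5/6}\ell^{2/3}$ |
| Huber | arbitrary | not studied | $\nu\,\ell^{3/4}$ |

To our knowledge, it was not previously known that the exponent is below one. It arises as $1/3+1/2$. A typical contamination moves the dual solution of the LAD linear program by about $\sqrt n\,\nu^{1/3}$. The adversary has about $e^{m\ell}$ well-separated moves to choose from, and picks the one best aligned with the predictor.

Section 2 establishes the required stability properties of the fit. Section 3 proves the lower and upper bounds. Section 4 applies them to the kick-off method, and Section 5 discusses what remains open.

## 2. Stability of the fit

### 2.1. Conditions and notation

**Condition 1.** *The rows of predictors are independent $N(\mu_X,\Sigma)$ vectors with $\Sigma$ nonsingular, and are independent of $\varepsilon$. For a fixed $\kappa>0$, $\kappa n\le k\le(1-\kappa)n$.*

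**Condition 2.** *The density $f$ is positive, continuous and of finite total variation $V$.*

Both conditions are assumed throughout. Condition 2 requires no moments or symmetry. It covers the normal, contaminated normal, $t$, slash, Cauchy and Laplace laws.

For fixed $\gamma\ge0$, let $\rho(x)=\max_{|a|\le1}(ax-\gamma a^2/2)$. This is $|x|$ for $\gamma=0$ and Huber's loss for $\gamma>0$. Let $\hat\beta(h)$ be any minimizer of $\sum_i\rho(y_i+h_i-X_i'b)$. Let $R_j(h)$ be the increase in this minimum when predictor $j$ is deleted, and let $\sigma_j$ be the conditional standard deviation of predictor $j$ given the others.

Write $H_m$ for the vectors with at most $m$ nonzero entries, and $H_m(L)$ for those that also satisfy $\|h\|_\infty\le L$. Positive constants $c,C$ depend only on $\kappa,f,\gamma$, and on $K$ or $L$ where these occur. We may assume that $n$ is large. Subvectors are padded with zeros when necessary, and $\operatorname{sign}(0)=1$.

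Fix $j$ and put $p=k-1$. The other columns of $X$ span the same space as $W=[\mathbf 1,\tilde W]$, where $\tilde W$ is an $n\times(p-1)$ standard Gaussian matrix. Column $j$ equals an element of this space plus $\sigma_jz$, where $z\sim N(0,I_n)$ is independent of $(W,\varepsilon)$. By duality,

$$N(e):=\min_b\sum_i\rho(e_i-W_i'b)=\max_{a\in\mathcal P}\Big\{e'a-\frac\gamma2\|a\|^2\Big\},\qquad \mathcal P=\{a\in[-1,1]^n:W'a=0\}. \tag{2.1}$$

Set $F_h(t)=N(\varepsilon+h-tz)$. Then

$$\sigma_j(\hat\beta_j(h)-\beta_j)\in\arg\min F_h,\qquad R_j(h)=F_h(-\sigma_j\beta_j)-\min F_h. \tag{2.2}$$

Call a random vector $e$ *admissible* if its entries are i.i.d., are independent of $W$, have density at most $\Lambda=2\|f\|_\infty$, and satisfy $\Pr(|e_1|>x)\le2\Pr(|\varepsilon_1|+|z_1|>x)$ for all $x$. In this section $e$ is admissible, and all constants are uniform over such $e$. Let $b^*$ and $a^*$ solve (2.1), and put $r=e-Wb^*$.

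We use Gaussian concentration, Sudakov's minoration, Chevet's inequality and standard tail bounds as in Vershynin (2018). We also use the following inequality of Gordon (1985), in the form given by Thrampoulidis *et al.* (2015). For compact sets $\mathcal U,\mathcal V$, a standard Gaussian matrix $\tilde G$ and independent standard Gaussian vectors $\xi,\eta$,

$$\Pr\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}u'\tilde Gv\le x\Big)\le2\Pr\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\{\|u\|\eta'v+\|v\|\xi'u\}\le x\Big). \tag{2.3}$$

### 2.2. Geometry of the LAD dual solution

In this subsection $\gamma=0$. Almost surely the linear program is nondegenerate. Thus $b^*$ and $a^*$ are unique, the set $B=\{i:r_i=0\}$ has $p$ elements, and $a_i^*=\operatorname{sign}(r_i)$ outside $B$. Let $d=p-2$, and let $\Pi$ be the orthogonal projection onto $(a^*)^\perp$.

We condition on the optimum and then apply (2.3). Related conditioning arguments for spin glass models appear in Fan *et al.* (2021) and Celentano (2024).

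**Proposition 1.**

(i) *There are a $\sigma$-field $\mathcal F$, with $r$ and $a^*$ measurable, and an $n\times d$ matrix $G$ whose columns lie in the column space of $W$, with the following property. For every $\mathcal F$-measurable set $\mathcal E$ of matrices,*

$$\Pr(G\in\mathcal E\mid\mathcal F)\le p\,\Pr(\Pi\tilde G\in\mathcal E\mid\mathcal F)^{1/2},$$

*where $\tilde G$ is an independent standard Gaussian matrix.*

(ii) *Let $n^{-1/3}\le\delta\le1$. With probability at least $1-Ce^{-cn\delta}$, for all $x\in[\delta,1]$,*

$$\#\{i:0<|r_i|\le x\}\le Cnx,\qquad \#\{i\in B:1-|a_i^*|\le x\}\ge cnx. \tag{2.4}$$

**Proof:** (i) Write $b^*=(b_0,\tilde b)$. Rotate the columns of $\tilde W$, by a rotation depending measurably on $\tilde b$, so that the first becomes $\tilde W\tilde b/\|\tilde b\|$. Let $Z$ consist of $\mathbf 1$ and this column, and let $G$ consist of the other $d$ columns.

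Fix $B$ and the signs $s$ of $r_{B^c}$. Let $a$ be the solution of $W'a=0$ with $a_{B^c}=s$. The pair $(B,s)$ is optimal exactly when $a\in[-1,1]^n$. For fixed $W$, the substitution $e=Wb+r$ with $r_B=0$ has Jacobian $|\det W_B|$. For fixed $b$, the rotation preserves the Gaussian law and $|\det W_B|$, and $Wb$ depends only on $Z$. Hence, given $\mathcal G=\sigma(b^*,r,Z)$, the matrix $G$ has density proportional to

$$e^{-\|G\|_F^2/2}\,\big|\det[Z_B,G_B]\big|\,\mathbf 1\{a\in[-1,1]^n\}.$$

Parametrize $\{a:a_{B^c}=s,\ Z'a=0\}$ as $a_0+Ew$ with $w\in\mathbb R^d$. Here $E$ has orthonormal columns supported on $B$, and $E'a_0=0$. Put $\Gamma=E'G$. The determinant above is a $\mathcal G$-measurable multiple of $|\det\Gamma|$, and the equation $G'a=0$ reads $G'a_0=-\Gamma'w$.

Changing variables from $G'a_0$ to $w$ gives a second factor $|\det\Gamma|$. So $(\Gamma,w)$ has density proportional to

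$$(\det\Gamma)^2\exp\Big(-\frac{\|\Gamma\|_F^2}{2}-\frac{\|\Gamma'w\|^2}{2\|a_0\|^2}\Big)\mathbf 1\{a_0+Ew\in[-1,1]^n\}. \tag{2.5}$$

The part of $G$ orthogonal to $E$ and $a_0$ remains independent and standard Gaussian.

Take $\mathcal F=\mathcal G\vee\sigma(a^*)$. By (2.5), given $\mathcal F$, the law of $G$ is that of $\Pi\tilde G$ reweighted by $\det(E'G)^2$. Before reweighting, this weight is a constant times a product of independent $\chi^2_1,\dots,\chi^2_d$ variables. Its second moment divided by its squared mean is therefore $(d+1)(d+2)/2\le p^2$. The Cauchy–Schwarz inequality gives (i).

(ii) Fix a set $J$ of $q$ rows and signs $s_J$. Suppose $0<s_ir_i\le x$ for all $i\in J$. Then $b^*$ is also the unique minimizer of the convex objective in which these $q$ terms are replaced by $s_i(e_i-W_i'b)$. That minimizer does not depend on $e_J$, so the event has probability at most $(\Lambda x)^q$. Summing over $J$ and $s_J$ gives $\binom nq(2\Lambda x)^q$. This is at most $\exp(-q)$ for $q=\lceil Cnx\rceil$.

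For the second count, integrate $\Gamma$ out of (2.5). Given $\mathcal G$, the vector $a^*$ has density proportional to

$$(1+\|w\|^2/\|a_0\|^2)^{-(d+2)/2}\propto\|a\|^{-p}$$

on the intersection of the affine space with the cube.

Choose $\lfloor p/3\rfloor$ disjoint triples in $B$. On each choose a unit vector orthogonal to the columns of $Z$. Condition on the component of $a^*$ orthogonal to all these vectors. The remaining coordinates range over a product of intervals of length at most $2\sqrt3$. Since $\|a\|^2\ge\kappa n$, changing one coordinate changes the density by a factor of at most $\exp(3/(2\kappa))$.

Each coordinate, given the others, therefore lies within $x$ of an endpoint with probability at least $cx$. In that case $1-|a_i^*|\le x$ for some $i$ in its triple. So the count dominates a binomial variable with parameters $\lfloor p/3\rfloor$ and $cx$. A union bound over dyadic values of $x$ proves (ii). □

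Define

$$S(u)=\sum_i\bar r_i|u_i|,\qquad \bar r_i=\min(|r_i|,1).$$

This is a truncated measure of the cost of moving away from $a^*$. The next result is the source of the exponent $1/3$.

**Proposition 2.** *Fix $K\ge1$. There is $\delta_0>0$ such that the following holds for $n^{-1/3}\le\delta\le\delta_0$, with probability at least $1-Ce^{-cn\delta^2}$. Let $u\in[-2,2]^n$ be any vector with $W'u=0$ and $S(u)\le Kn\delta^3$.*

(a) *If $a^*+u\in[-1,1]^n$, then $\|u\|\le C\sqrt n\,\delta$.*

(b) *If $\|u_J\|^2\ge n\delta^3/K$ for some $J$ with $|J|\le n\delta^3$, then $\|u\|\ge c\sqrt n\,\delta$.*

**Proof:** Condition on $\mathcal F$ and assume (2.4). Put $T=\{i:|r_i|\le\delta\}$, so that $|T|\le d+Cn\delta$. Let $\xi\in\mathbb R^n$ and $\eta\in\mathbb R^d$ be independent standard Gaussian vectors. With probability at least $1-Ce^{-cn\delta^2}$, all of the following hold.

1. $\|\xi_T\|^2\le\|\eta\|^2+Cn\delta$, $\ cn\le\|\eta\|^2\le Cn$, and $\|\xi\|^2\le Cn$.
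2. $\sum_{i\notin T}(|\xi_i|-\bar r_i/\delta)_+^2\le Cn\delta$, and $|\xi_{T^c}'a^*|\le n\sqrt\delta$.
3. $\|\xi_J\|^2\le Cn\delta$ for all $J$ with $|J|\le n\delta^3$.
4. For each $x\in[\delta,1]$, at least $cnx$ indices $i\in B$ have $1-|a_i^*|\le x$ and $\xi_i\operatorname{sign}(a_i^*)\ge2$.

Item 1 follows from chi-square tails, and item 3 from a union bound. Item 4 follows from (2.4) and binomial tails. For the sum in item 2, (2.4) bounds the mean by

$$C\sum_{q\ge0}n2^q\delta\exp(-4^q/2)+Cn\exp(-1/(2\delta^2))\le Cn\delta,$$

and the square root of the sum is 1-Lipschitz in $\xi$.

We first prove (a) and (b) on this event, with the condition $W'u=0$ replaced by

$$\xi'\Pi u\ge\|\eta\|\,\|\Pi u\|. \tag{2.6}$$

Write $\Pi u=u-\theta a^*$, and put $\mu=\|\Pi u\|/\|\eta\|\le C$ and $Q=\|\Pi u-\mu\xi_T\|$. By (2.6), $2\mu\xi'\Pi u\ge\|\Pi u\|^2+\mu^2\|\eta\|^2$. Consequently

$$Q^2\le\mu^2(\|\xi_T\|^2-\|\eta\|^2)+2\mu\,\xi_{T^c}'\Pi u. \tag{2.7}$$

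By (2.4), there is a constant $c_0\le1$ such that $D=\{i:|r_i|>c_0\}$ has at least $\kappa n/2$ elements. Take $\delta_0<c_0$, so that $D\subset T^c$. Since $|a_i^*|=1$ on $D$,

$$|\theta|\,|D|\le\|u_D\|_1+\|(\Pi u)_D\|_1\le S(u)/c_0+\sqrt n\,Q.$$

Thus $\sqrt n|\theta|$, $\|u-\mu\xi_T\|$ and $\|u_{T^c}\|$ are all at most $C(Q+\sqrt n\delta^3)$. By item 2,

$$\xi_{T^c}'\Pi u\le \frac{S(u)}\delta+C\sqrt{n\delta}\,\|u_{T^c}\|+|\theta|n\sqrt\delta\le Cn\delta^2+C\sqrt{n\delta}\,(Q+\sqrt n\delta^3).$$

Substituting in (2.7) and absorbing the term linear in $Q$, we obtain

$$\|u-\mu\xi_T\|^2\le Cn(\mu^2\delta+\mu\delta^2+\delta^6). \tag{2.8}$$

For (a), suppose $\mu\ge\delta$ and use item 4 with $x=\min(\mu,1)\ge c\mu$. At each of these indices $u_i\operatorname{sign}(a_i^*)\le\mu$, whereas $\mu\xi_i\operatorname{sign}(a_i^*)\ge2\mu$. The left side of (2.8) is then at least $cn\mu^3$, and the right side is at most $Cn\mu^2\delta$. Hence $\mu\le C\delta$ in all cases. Now (2.8) gives $\|u\|\le C_1\sqrt n\delta$ for a constant $C_1$.

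For (b), item 3 and (2.8) give $\delta^3/K\le C(\mu^2\delta+\mu\delta^2+\delta^6)$. For small $\delta_0$ this forces $\mu\ge c\delta$. Hence $\|u\|\ge\mu\|\eta\|\ge c_1\sqrt n\delta$ for a constant $c_1$.

Finally, let $\mathcal K$ be the set of $u\in[-2,2]^n$ with $S(u)\le Kn\delta^3$ that satisfy either

- the hypothesis of (a) and $\|u\|\ge2C_1\sqrt n\delta$, or
- the hypothesis of (b) and $\|u\|\le c_1\sqrt n\delta/2$.

This set is compact and $\mathcal F$-measurable. On the event above, none of its points satisfies (2.6). Apply (2.3) to $\Pi\mathcal K$ and the unit sphere, with $x=0$ and with $-\xi$ in place of $\xi$. The kernel of $(\Pi\tilde G)'$ then meets $\mathcal K$ with probability at most $Ce^{-cn\delta^2}$.

Since $W'u=0$ implies $G'u=0$, Proposition 1(i) transfers this bound to $W$. The factor $p$ is absorbed because $n\delta^2\ge n^{1/3}$. □

### 2.3. Fitted values at the outliers

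Now let $\gamma\ge0$. For a set $O$ of rows, put $\Psi_O(b)=\sum_{i\notin O}\rho(e_i-W_i'b)$. For $\alpha\in[-1,1]^O$, call a minimizer of $\Psi_O(b)-\alpha'W_Ob$ an $(O,\alpha)$-*fit*.

The optimality conditions attach to such a fit a vector $a\in\mathcal P$ with $a_O=\alpha$ and $a_i\in\partial\rho(e_i-W_i'b)$ for $i\notin O$. If $h$ is supported on $O$, every fit to $e+h$ is an $(O,\alpha)$-fit, with $\alpha$ the restriction of its dual solution. In particular this applies to $b^*$.

**Proposition 3.** *There is an integer $K_0$ with the following property. Let $O$ be a fixed set of $m$ rows, and let $M$ be an integer with $K_0m\le M\le n$. With probability at least $1-Ce^{-cM}$, an $(O,\alpha)$-fit exists for every $\alpha$, and every such fit satisfies*

$$\|b\|\le C,\qquad \|W_Ob\|_1\le C\sqrt{mM}.$$

*Only the entries of $e$ outside $O$ need to be admissible.*

**Proof:** Take $K_0\ge2/\kappa$. Let $\mathcal C=\{b:\Psi_O(b)\le\min\Psi_O+\theta M\}$, where $\theta\le1$ is chosen in Step 2.

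*Step 1: the radius of $\mathcal C$.* We have $\|W\|\le C\sqrt n$ except with probability $e^{-cn}$. For a unit vector $b$, the density of $W_i'b$ on $[-1/2,1/2]$ is bounded by an absolute constant. So $E\exp(-|W_i'b|/x)\le Cx$, and

$$\Pr(\|W_{O^c}b\|_1\le2xn)\le C^nx^{n-m}.$$

The unit sphere has a net of mesh $cx$ with at most $(C/x)^p$ points, and $n-m-p\ge\kappa n/2$. Taking $x$ small shows that $\|W_{O^c}b\|_1\ge cn\|b\|$ for all $b$, except with probability $Ce^{-cn}$.

For any $L_1>0$,

$$\Psi_O(b)-\Psi_O(0)\ge\|W_{O^c}b\|_1-(2L_1+\gamma)n-2\sum_{i\notin O,\ |e_i|>L_1}|W_i'b|.$$

Choose $L_1$ so large that, except with probability $e^{-cn}$, only a small fraction of the $|e_i|$ exceed it. By the Cauchy–Schwarz inequality, the right side is then at least $cn\|b\|-Cn$. Thus $\mathcal C$ lies in a ball of constant radius $R_0$.

*Step 2: fresh rows are not fitted well.* Add to the rows outside $O$ a set $I$ of $M$ fresh independent rows with the same law. There are now between $n$ and $2n$ rows.

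For a small constant $\theta_1$, except with probability $e^{-n}$, every $b$ leaves at least $\kappa n/2$ residuals larger than $\theta_1$ in absolute value. To see this, suppose that some $p+\lceil\kappa n/2\rceil$ rows can all be fitted within $\theta_1$. The polytope of such $b$ has a vertex determined by $p$ of these rows and $p$ signs. Each of the other responses must then fall in a prescribed interval of length $2\theta_1$. The total probability is at most $16^n(2\Lambda\theta_1)^{\kappa n/2}$.

The residuals $\hat r_i$ of the minimum-norm fit to the enlarged sample are exchangeable. The tail bound for sampling without replacement therefore gives constants $\theta$ and $c_1$ with

$$\Pr\Big(\sum_{i\in I}\rho(\hat r_i)\le\theta M\Big)\le2e^{-c_1M}. \tag{2.9}$$

*Step 3: the width of $\mathcal C$.* Write $b=(b_0,\tilde b)$, and let $w(\mathcal C)=E_\eta\sup_{b\in\mathcal C}\eta'\tilde b$. Suppose that $\mathcal C$ has radius at most $R_0$ and that $w(\mathcal C)>A\sqrt M$. By (2.3) and Gaussian concentration, with conditional probability at least $1/2$,

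$$\min_{\|u\|=1}\max_{b\in\mathcal C}u'W_Ib\ge(A-8R_0)\sqrt M.$$

The convex set $W_I\mathcal C$ then contains the centred ball of this radius. Choose the constant $A$ so large that $\Pr(|e_1|\le A-8R_0)\ge e^{-c_1/2}$. Then $e_I\in W_I\mathcal C$ with conditional probability at least $\frac12e^{-c_1M/2}$.

When $e_I\in W_I\mathcal C$, the enlarged sample has minimal loss at most $\min\Psi_O+\theta M$, so the event in (2.9) occurs. Our supposition therefore has probability at most $4e^{-c_1M/2}$.

*Step 4: conclusion.* The matrix $W_O$ is independent of $\mathcal C$. Chevet's inequality and Gaussian concentration give $\sup_{b\in\mathcal C}\|W_Ob\|\le C\sqrt M$, except with probability $Ce^{-cM}$. For large $K_0$ it follows that

$$\sup_{b\in\mathcal C}\|W_Ob\|_1\le C\sqrt{mM}<\theta M/2.$$

So $\Psi_O(b)-\alpha'W_Ob$ is larger on the boundary of $\mathcal C$ than at a minimizer of $\Psi_O$. By convexity, its minimizers exist and lie in $\mathcal C$. □

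For an $(O,\alpha)$-fit $b$ with dual vector $a$, put $u=a-a^*$ and $v=W(b-b^*)$. For $i\notin O$, the subgradient relations give $-u_iv_i\ge|r_i||u_i|$ if $\gamma=0$, and $-u_iv_i\ge\gamma u_i^2$ if $\gamma>0$. Since $u'v=0$ and $|u_i|\le2$, we conclude that

$$S(u)\le2\|v_O\|_1+2m\quad(\gamma=0),\qquad \|u\|^2\le\frac2\gamma\|v_O\|_1+4m\quad(\gamma>0). \tag{2.10}$$

## 3. Performance under contamination

### 3.1. Lower bound

**Theorem 1.** (Lower bound for LAD) *Let $\gamma=0$. There are constants $c,C,L_0,\nu_0$ such that the following holds for $1\le m\le\nu_0n$ and each predictor $j$. With probability at least $1-C\exp(-cn\nu^{5/3}\ell)$, there is $h\in H_m(L_0)$ for which every LAD estimate satisfies*

$$\sigma_j(\hat\beta_j(h)-\beta_j)\ge c\,\nu^{5/6}\ell^{1/2}.$$

*If $\beta_j=0$, the same $h$ gives $R_j(h)\ge c\,n\nu^{5/3}\ell$.*

**Proof:** Put $\delta=\nu^{1/3}$ and $t_*=\nu^{5/6}\ell^{1/2}$. Let $t=c_1t_*\le1$, with $c_1$ chosen at the end. The vector $e=\varepsilon-tz$ is admissible, so the constants of Section 2 do not depend on $c_1$. For small $\nu_0$ we have $nt_*^2\le m\le n\delta^2$. Hence every exceptional probability below is at most $C\exp(-cnt_*^2)$.

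*Step 1: many effective contaminations.* Apply Proposition 3 with $M=K_0m$, and use Markov's inequality over the choice of $O$. Except with probability $Ce^{-cm}$, its conclusion holds for at least 90% of the $m$-element sets $O$. For these sets, $\|v_O\|_1\le C_2m$ in (2.10).

Proposition 3 also gives $\|b^*\|\le C$, and hence $\|Wb^*\|^2\le Cn$. So there is a constant $L_1$ such that at most $n/100$ rows have $|r_i|>L_1$. Call $O$ *good* if it is among the 90% and contains at most $m/4$ such rows. At least half of all the sets are good.

Let $L_0=L_1+4C_2+1$. For good $O$, define $h^O_i=-L_0\operatorname{sign}(a_i^*)$ on $O$ and $h_i^O=0$ elsewhere. Let $a^O=a^*+u^O$ be a dual solution for $e+h^O$.

At most $m/4$ rows of $O$ have $|v_i|>4C_2$. On at least $m/2$ rows of $O$, the new residual $r_i+h_i^O-v_i$ therefore has the sign opposite to $a_i^*$. On these rows $|u_i^O|\ge1$. Moreover, (2.10) gives $S(u^O)\le Cm=Cn\delta^3$. By Proposition 2(a),

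$$\|u^O\|\le C\sqrt n\,\delta. \tag{3.1}$$

*Step 2: a separated family.* By (3.1), the set $U(O)=\{i:|u_i^O|>1/2\}$ has at most $Cn\delta^2$ elements. For small $\nu_0$, a uniformly chosen $m$-element set meets $U(O)$ in $m/4$ or more points with probability at most

$$2^m(C\delta^2)^{m/4}\le e^{-m\ell/8}.$$

We can thus choose good sets $O_1,\dots,O_q$ successively, with $q\ge\frac12e^{m\ell/8}$, such that $|O_l\cap U(O_i)|<m/4$ whenever $i<l$.

For such a pair, $u=u^{O_l}-u^{O_i}$ has at least $m/4$ coordinates in $O_l$ of absolute value at least $1/2$. It also satisfies $W'u=0$, $\|u\|_\infty\le2$ and $S(u)\le Cm$. Proposition 2(b) yields

$$\|u^{O_l}-u^{O_i}\|\ge c\sqrt n\,\delta. \tag{3.2}$$

The whole family depends only on $(e,W)$.

*Step 3: alignment with the predictor.* Let $\phi$ be the standard normal density. The pair $(z_i,e_i)$ has density $\phi(x)f(e+tx)$. Couple $z_i$, conditionally on $e_i$, to a standard normal variable $\tilde z_i$ by quantiles. Then $\tilde z\sim N(0,I_n)$ is independent of $(e,W)$.

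The quantile coupling attains the Wasserstein distance $W_1(P_1,P_2)$, which is at most $\int|x|\,d|P_1-P_2|$. Therefore

$$E|z_i-\tilde z_i|\le\iint|x|\,\phi(x)\phi(\bar x)\int|f(e+tx)-f(e+t\bar x)|\,de\,dx\,d\bar x\le2Vt.$$

By (3.2) and Sudakov's minoration, the conditional mean of $\max_l\tilde z'u^{O_l}$ is at least $c\sqrt n\,\delta\sqrt{m\ell}=cnt_*$. By (3.1) and Gaussian concentration, this maximum exceeds $4c_2nt_*$, for a constant $c_2$, except with probability $e^{-cm\ell}$.

The variables $|z_i-\tilde z_i|$ are independent and sub-Gaussian, and $\|a^*\|\le\sqrt n$. Thus, except with probability $C\exp(-cnt_*^2)$,

$$|\tilde z'a^*|\le c_2nt_*,\qquad \|z-\tilde z\|_1\le2Vnt+c_2nt_*.$$

Choose $c_1\le c_2/(2V)$. Then some $O$ in the family has $z'a^O\ge c_2nt_*$. With $h=h^O$, formula (2.1) gives

$$F_h(s)\ge F_h(t)+c_2nt_*(t-s)\qquad\text{for all } s\le t.$$

Every minimizer of $F_h$ is therefore at least $t$, and $F_h(0)-\min F_h\ge c_1c_2nt_*^2$. The theorem follows from (2.2). □

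Against bounded alterations, LAD is thus more sensitive than least squares. Let $z^\perp$ be the residual of $z$ on $W$. The standardized least squares coefficient changes by $h'z^\perp/\|z^\perp\|^2$. Given $W$, the coordinates of $z^\perp$ are Gaussian with variance at most one, and $\|z^\perp\|^2\ge\kappa n/2$ with high probability. A union bound over supports and signs then bounds the change by $C\nu\ell^{1/2}$, uniformly over $H_m(L_0)$.

### 3.2. Upper bound

We treat three cases together. Each has a class $H$ of contaminations and a radius $\varrho$.

| Case | Loss | $H$ | $\varrho$ | $\varrho\sqrt{\nu\ell}$ |
|---|---|---|---|---|
| A | $\gamma=0$ | $H_m(L)$, $L$ fixed | $\nu^{1/3}$ | $\nu^{5/6}\ell^{1/2}$ |
| B | $\gamma=0$ | $H_m$ | $\nu^{1/3}\ell^{1/6}$ | $\nu^{5/6}\ell^{2/3}$ |
| C | $\gamma>0$ | $H_m$ | $\nu^{1/2}\ell^{1/4}$ | $\nu\,\ell^{3/4}$ |

Put $t_n=\varrho\sqrt{\nu\ell}+\sqrt{\log n/n}$. Call $a\in\mathcal P$ *$\omega$-optimal* for a response vector if it attains the maximum in (2.1) within $\omega$.

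**Proposition 4.** *Let $e$ be admissible, let $n^{1/4}\le m\le\nu_0n$ with $\nu_0$ small, and put $\omega=Cn\nu^2\sqrt\ell$. With probability at least $1-Cn^{-4}$, there is a finite set $\mathcal A\subset\mathcal P$, depending only on $(e,W)$, such that:*

- *$\log|\mathcal A|\le Cm\ell$;*
- *$\|a-a^*\|\le C\sqrt n\,\varrho$ for all $a\in\mathcal A$;*
- *for each $h\in H$, some $a\in\mathcal A$ is $\omega$-optimal for $e+h$.*

**Proof:** In Case A, take one dual solution for $e+h$ for each $h\in H_m(L)$ on a grid of mesh at most $\nu$ containing zero. Rounding $h$ to the grid costs at most $2\nu m$ in the dual objective. For each such solution, $S(a-a^*)\le e'(a^*-a)\le h'(a-a^*)\le2Lm$. Proposition 2(a) with $\delta=\varrho$ completes this case.

In Cases B and C, apply Proposition 3 with $M=\lceil K_1m\ell\rceil$, where $K_1$ is a large constant. Since $\binom nm\le e^{2m\ell}$, its conclusion holds for all $O$ at once, except with probability $Ce^{-m}$.

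Take a grid in $[-1,1]$ of mesh at most $\nu$, with $O(1/\nu)$ points, containing $\pm1$. Let $\mathcal A$ contain the dual vector of one $(O,\alpha)$-fit for every $O$ and every $\alpha$ with coordinates in the grid. In (2.10) we have $\|v_O\|_1\le Cm\sqrt\ell$. This gives the radius directly in Case C, and through Proposition 2(a) with $\delta=\varrho$ in Case B.

Let $h$ be supported on $O$, and let $(\bar b,\bar a)$ solve (2.1) for $\bar y=e+h$. Round $\bar\alpha=\bar a_O$ to a grid point $\alpha$, and let $(b,a)$ be the chosen pair for $(O,\alpha)$. The dual value of $a$ is

$$\Psi_O(b)+\alpha'(\bar y_O-W_Ob)-\tfrac\gamma2\|\alpha\|^2.$$

Since $\bar b$ is an $(O,\bar\alpha)$-fit, $N(\bar y)$ is at most the same expression with $\bar\alpha$ in place of $\alpha$.

Wherever $\alpha_i\ne\bar\alpha_i$ we have $|\bar\alpha_i|<1$, and therefore $\bar y_i-W_i'\bar b=\gamma\bar\alpha_i$. So the gap is at most $\nu\|W_O(b-\bar b)\|_1+2\gamma\nu m\le\omega$. □

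**Theorem 2.** (Upper bounds) *In each of Cases A, B and C there are constants $c,C,\nu_0$ such that the following holds for $1\le m\le\nu_0n$. With probability at least $1-Cn^{-3}$, simultaneously for all predictors $j$, all $h\in H$ and all minimizers:*

(i) *$\sigma_j|\hat\beta_j(h)-\beta_j|\le Ct_n$;*

(ii) *$R_j(h)\le Cnt_n^2$ if $\beta_j=0$;*

(iii) *$R_j(h)\ge cn\min(\sigma_j^2\beta_j^2,1)$ if $\sigma_j|\beta_j|\ge Ct_n$.*

**Proof:** Raising $m$ to $\lceil n^{1/4}\rceil$, if necessary, changes $t_n$ by a bounded factor. So assume $m\ge n^{1/4}$. Note that $\omega\le Cnt_n^2$. Fix $j$. Each event below fails with probability at most $Cn^{-4}$.

We will use one consequence of Proposition 4 repeatedly. Suppose that, conditionally on variables determining $\mathcal A$ and $a^*$, a vector $\xi$ has independent centred sub-Gaussian entries with variance proxy one. Writing $a=a^*+(a-a^*)$ and taking a union bound gives

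$$\max_{a\in\mathcal A}|\xi'a|\le C\sqrt{n\log n}+C\sqrt n\,\varrho\sqrt{m\ell}\le Cnt_n. \tag{3.3}$$

Fix $t\in[C_3t_n,1]$, where $C_3$ is large. Let $\mathcal A$ be the set associated with $e=\varepsilon-tz$. The main task is to show that, for all $h\in H$, every $a\in\mathcal A$ that is $\omega$-optimal for $e+h$ satisfies

$$z'a\le-c_3nt. \tag{3.4}$$

*Step 1: a component of the error law.* Let $g(x)=(1-|x|/A)_+/A$, where $A\ge2$ is a large constant. By Condition 2 there is a constant $\pi_0>0$, with $\pi_0\le\min\{1/2,1/(2K_0)\}$, such that $\pi_0g\le f$.

Generate the errors as follows. Put each index in a set $I$ independently with probability $\pi_0$. Draw $\varepsilon_i$ from $g$ for $i\in I$, and from $(f-\pi_0g)/(1-\pi_0)\le2f$ for $i\in J=I^c$. We may assume $\pi_0n/2\le|I|\le2\pi_0n$.

Given $I$, the entries $e_J$ are admissible. Proposition 3 with $O=I$ and $M=K_0|I|$ gives $\|W_Ib^*\|_1\le C|I|$, where $C$ does not depend on $A$ or $\pi_0$. Also, each $e_i$ with $i\in I$ has density at most $1/A$.

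For large $A$, all but $|I|/64$ indices of $I$ therefore satisfy $|W_i'b^*|\le\sqrt A$ and $|e_i|>\sqrt A+\gamma$. At these indices $a_i^*=\operatorname{sign}(e_i)$. Fix such an $A$ and then $\pi_0$. Since $\|a-a^*\|_1\le Cn\varrho$ on $\mathcal A$, we can take $\nu_0$ so small that

$$\|a_I-\operatorname{sign}(e_I)\|_1\le|I|/16\qquad\text{for all }a\in\mathcal A. \tag{3.5}$$

*Step 2: the rows in $I$.* Let $g_t$ be the convolution of $g$ with $N(0,t^2)$. For $i\in I$, integration by parts gives

$$\zeta_i:=E(z_i\mid e_i,I)=t\,\frac{g_t'(e_i)}{g_t(e_i)}=t\,E\Big(\frac{g'(\varepsilon_i)}{g(\varepsilon_i)}\,\Big|\,e_i,I\Big).$$

Since $g_t$ is symmetric and unimodal, $\zeta_ie_i\le0$ and $E|\zeta_i|=2tg_t(0)\ge t/A$. By Jensen's inequality,

$$E(|\zeta_i|-8t/A)_+\le t\int(|g'|-8g/A)_+=\frac t{8A}.$$

For any $a_i\in[-1,1]$,

$$-\zeta_ia_i\ge|\zeta_i|-2\Big(|\zeta_i|-\frac{8t}A\Big)_+-\frac{8t}A\,|a_i-\operatorname{sign}(e_i)|.$$

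The first two terms together have mean at least $3t/(4A)$. They are independent over $i$, and sub-Gaussian by Jensen's inequality. With (3.5), this gives

$$\zeta_I'a_I\le-\frac{t|I|}{4A}+C\sqrt{n\log n}\qquad\text{for all }a\in\mathcal A.$$

Given $(I,e,W)$, the $z_i$ with $i\in I$ are independent, with densities proportional to $\phi(x)g(e_i+tx)$. Because $g$ is log-concave, each is a 1-Lipschitz image of a standard normal variable (Caffarelli, 2000). So (3.3) applies to $z_I-\zeta_I$, and

$$z_I'a\le-cnt+Cnt_n\qquad\text{for all }a\in\mathcal A. \tag{3.6}$$

*Step 3: the rows in $J$.* The vector $\bar e=\varepsilon-tz_I=e+tz_J$ is also admissible. Let $\bar{\mathcal A}$ be its set from Proposition 4. Given $I$, the vector $z_J$ is independent of $(\bar e,W)$. By (3.3), $z_J'\bar a\le Cnt_n$ for all $\bar a\in\bar{\mathcal A}$.

Let $a$ be $\omega$-optimal for $e+h$, and let $\bar a\in\bar{\mathcal A}$ be $\omega$-optimal for $\bar e+h$. Adding the two optimality inequalities gives $(e-\bar e)'(a-\bar a)\ge-2\omega$. Hence

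$$z_J'a\le z_J'\bar a+2\omega/t\le Cnt_n.$$

Together with (3.6), this proves (3.4) when $C_3$ is large.

*Step 4: conclusion.* By (2.1) and (3.4), $F_h(s)\ge F_h(t)-\omega+c_3nt(s-t)$ for $s\ge t$. For large $C_3$ we have $\omega\le c_3nt^2/2$, and so

$$F_h(s)\ge F_h(t)+c_3nts/4\qquad\text{for all }s\ge2t. \tag{3.7}$$

Replacing $z$ by $-z$ gives the mirror-image inequality.

Taking $t=C_3t_n$, which is at most one for small $\nu_0$, proves (i). Taking $t=\min(\sigma_j|\beta_j|/2,1)$ and using (2.2) proves (iii).

For (ii), apply Proposition 4 to $e=\varepsilon$, and apply (3.3) with $\xi=z$. This gives $F_h(s)\ge F_h(0)-\omega-Cnt_n|s|$ for all $s$ and all $h\in H$. By (i), the minimizers satisfy $|s|\le Ct_n$, so $R_j(h)\le Cnt_n^2$. A union bound over $j$ completes the proof. □

## 4. The kick-off algorithm

Let $C_n(p)$ be the penalty for a model of dimension $p$, and put $\lambda_n=C_n(k)-C_n(k-1)$. The $CR_p$-based kick-off method of Shende and Kashid (2019) has two steps.

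1. For each predictor $j$, compute $D_{-j}=\dfrac{2(n-1)}{n\hat\tau}R_j(h)-\lambda_n$, where $\hat\tau$ is a scale estimate.
2. Select the predictors with $D_{-j}>0$.

Its Huber version uses the same steps with $\gamma>0$. We say that the method is *consistent against $H$* if, with probability tending to one, it selects exactly $\{j:\beta_j\ne0\}$ for every $h\in H$.

**Condition 3.** *For every contaminated sample, $\hat\tau$ lies in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$; a fixed constant is allowed. At least one predictor is irrelevant. For a sufficiently large constant $C_0$,*

$$C_0\log n\le\lambda_n=o(n),\qquad \min_{j:\beta_j\ne0}n\sigma_j^2\beta_j^2\ge C_0\lambda_n.$$

**Corollary 1.** *Assume Conditions 1–3, and put $m_n=n^{2/5}\lambda_n^{3/5}$ and $\ell_n=\log(n/\lambda_n)$. The following hold with constants that may also depend on $\tau_\pm$.*

(i) *The LAD method is consistent against $H_m$ if $m\le c\,m_n\ell_n^{-4/5}$. For fixed $L$, it is consistent against $H_m(L)$ if $m\le c\,m_n\ell_n^{-3/5}$.*

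(ii) *If $m\ge C\,m_n\ell_n^{-3/5}$, then with probability tending to one some $h\in H_m(L_0)$ makes the LAD method select an irrelevant predictor. This predictor can be specified in advance.*

(iii) *The Huber method is consistent against $H_m$ if $m\le c\,(n\lambda_n)^{1/2}\ell_n^{-3/4}$.*

**Proof:** The classes increase with $m$, so it suffices to take $m$ at the stated bounds, suitably rounded. There $\nu\to0$ and $\ell$ is of the same order as $\ell_n$.

In (i) and (iii), the bounds on $m$ and the inequality $\lambda_n\ge C_0\log n$ make $nt_n^2/\lambda_n$ as small as we wish, by the choice of $c$ and $C_0$. Theorem 2(ii) then gives $D_{-j}<0$ for every irrelevant predictor. Theorem 2(iii) gives $D_{-j}>0$ for every relevant one.

In (ii), $n\nu^{5/3}\ell$ is at least a large multiple of $\lambda_n$, which tends to infinity. Theorem 1 gives an $h$ with $D_{-j}>0$. □

For $\lambda_n=C_0\log n$, a constant multiple of $n^{2/5}$ bounded alterations defeats the LAD method, and this order is exact for bounded alterations. The Huber method withstands order $n^{1/2}(\log n)^{-1/4}$ arbitrary outliers.

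The penalties $P_6$ and $P_7$ of Shende and Kashid (2019) have $\lambda_n\sim\sqrt n$. Up to logarithms, the LAD threshold is then $n^{7/10}$, while the Huber method withstands $n^{3/4}$.

## 5. Discussion

Under Conditions 1 and 2, the worst-case effect of a small fraction of outliers on one LAD coefficient has exponent $5/6$. Huber's estimator attains exponent at least one, for any fixed positive tuning constant. When the full model is large and outliers may be placed adversarially, this is a reason to base the kick-off method on Huber's loss.

Several limitations remain. For unbounded outliers, our two LAD bounds differ by the factor $\ell^{1/6}$. The proofs use Gaussian predictors, and the constants are not explicit, so the comparison with Huber's loss is asymptotic. Condition 3 is an assumption on $\hat\tau$, which we have not verified for the order-statistic estimators of Shende and Kashid (2019). We make no claim about stepwise or all-subsets selection.

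The range $k=o(n)$ is open. Rescaling Proposition 2 heuristically suggests a worst-case error of order $\nu(1+k/m)^{1/6}$, up to logarithms and sampling error. If this conjecture holds, LAD begins to lose the classical $\sqrt n$ tolerance as soon as $k$ exceeds $\sqrt n$.
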